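\documentclass[12pt, reqno]{amsart}
\usepackage{geometry}
\usepackage{amsthm}
\usepackage{amssymb}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\numberwithin{equation}{section}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\J}{\mathcal{J}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[`Almost Sure' Chaos in Deep Networks]{Deep Networks Trained on a Piecewise Linear Loss are `Almost Surely' Chaotic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Mondal and Ghosh proposed that learning iterations are almost surely chaotic. We prove a statement of this kind for gradient descent. Take any real analytic network that ends in two linear stages, such as a transformer with its final gain and readout. Train it with weight decay on the hinge, absolute or quantile loss. For almost all targets and decay coefficients, every sufficiently small learning rate, every order of the mini-batches and almost every initialisation, either the rest of the network collapses to nearly zero or training is chaotic forever. In the second case the top Lyapunov exponent is positive, and the Kolmogorov complexity of the sequence of accept sets grows linearly. We determine the whole Lyapunov spectrum to first order in the learning rate. For ReLU networks we prove expansion over finite horizons, at an explicit rate.
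\end{abstract}

\maketitle

\section{Motivation}\label{intro}

Mondal and Ghosh \cite{mg} start from an experience with an iterative learner. Points that it accepted at one stage were rejected at a later one, and this never stopped. The accept sets $S_t$ had no limit:
$$
\liminf_{t\to\infty} S_t \ne \limsup_{t\to\infty} S_t .
$$
They proposed that this is the rule, that is, that learning is almost surely chaotic and its outcome almost surely uncomputable. Their argument treats a run of the learner as a typical bounded sequence, so it does not apply to any given algorithm. Some hypothesis is needed, because gradient descent with a small step on a coercive analytic loss converges \cite{ama}.

Chaos in training has since been seen in experiments \cite{hgl,sd}. The theorems known to us concern special objectives and large learning rates. Kong and Tao \cite{kt} treat losses with a fine scale that the step does not resolve. Chen et al.\ \cite{cbga} treat quadratic regression problems that reduce to a map of the line. Liang and Mont\'ufar \cite{lm} treat matrix factorisation near the critical step. For nonsmooth losses and small constant steps, Josz and Lai \cite{jl} showed that the iterates end up near the critical set. For vanishing steps, Bolte, Pauwels and R\'ios-Zertuche \cite{bpr} showed that the oscillations cancel on average. These two results leave open whether the remaining motion is regular or chaotic.

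We show that it is chaotic when the network is deep and the loss is piecewise linear (theorem \ref{main}). The result holds at every small learning rate and from almost every initialisation. The training inputs are arbitrary, and so is the analytic architecture below the last two stages. The only exception is a run in which that part of the network collapses, so that no features are learned. The Lyapunov exponents are given by the Hessian of a Lagrangian (theorem \ref{spectrum}). Per unit of training time they do not tend to zero with the learning rate.

The mechanism can be seen in one variable. The function $|x|-x^2/2$ has a strict local minimum at $0$, but its gradient step
$$
x \mapsto (1+\eta)x-\eta\operatorname{sign}x
$$
has slope greater than one on both sides. The kink confines the orbit while the smooth pieces stretch it. In digital control this effect is called micro-chaos \cite{hs}. Our point is that depth and weight decay force a stretching direction to exist at every critical point that has not collapsed, including global minima (theorem \ref{depth}). The closest observation we know is that of Laurent and von Brecht \cite{lb}: the hinge loss of a ReLU network is piecewise multilinear, so its non-flat local minima lie on kinks. As in digital control, the chaotic motion has small amplitude. This and the other limits of the result are set out in section \ref{summary}.

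\section{The Nature of the Training Iteration}\label{setup}

We write $B(z,r)$ for a closed Euclidean ball. `Almost every' refers to Lebesgue measure. The standard results we use, and two lemmas on matrix products, are in appendix \ref{app}.

\subsection{Training as an Iterative Map with Accept Sets}

\begin{definition}\label{problem}
\textbf{Training Problem.}

A training problem consists of real analytic functions $f_1,\dots,f_N:\R^P\to\R$, targets $y\in\R^N$, slopes $s_i^-\le 0\le s_i^+$ with $s_i^-<s_i^+$, and a weight decay matrix $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_P)$ with all $\lambda_e>0$. Its objective is
$$
F(\theta)=\sum_{i=1}^N \max\bigl\{s_i^-(f_i(\theta)-y_i),\ s_i^+(f_i(\theta)-y_i)\bigr\}+\tfrac12\ip{\theta}{\Lambda\theta}.
$$
\end{definition}

Here $f_i(\theta)$ is one output of the network with weights $\theta$ on one training input. The slopes $(-1,1)$ give the absolute loss and $(-\nu,1-\nu)$ the quantile loss. The slopes $(-1,0)$ give the hinge loss, with $f_i$ the output times the label and $y_i$ the required margin. The function $F$ is nonnegative and locally Lipschitz, with compact sublevel sets.

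For $S\subseteq\{1,\dots,N\}$ put $s_i(S)=s_i^+$ if $i\in S$, and $s_i(S)=s_i^-$ otherwise. Then $F$ is the maximum of the smooth functions
$$
F_S(\theta)=\sum_i s_i(S)(f_i(\theta)-y_i)+\tfrac12\ip{\theta}{\Lambda\theta}.
$$

\begin{definition}\label{iteration}
\textbf{The Training Iteration.}

A schedule assigns to each epoch $t=0,1,\dots$ an ordered partition of $\{1,\dots,N\}$ into batches. With learning rate $\eta>0$, each batch $\mathcal B$ in turn performs the update
$$
\theta\leftarrow\theta-\eta\Bigl(\sum_{i\in \mathcal B}s_i\nabla f_i(\theta)+\frac{|\mathcal B|}{N}\Lambda\theta\Bigr).
$$
If $f_i(\theta)>y_i$ at that moment, the example $i$ is accepted and $s_i=s_i^+$. Otherwise $s_i=s_i^-$. We write $\theta_t$ for the weights at the start of epoch $t$, and $S_t$ for the set of examples accepted during it. The sequence $(\theta_t)$ is called a run.
\end{definition}

A single batch gives ordinary gradient descent. Cyclic order and every outcome of random reshuffling are also schedules. All our constants, and all thresholds for $\eta$, are independent of the schedule.

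If the accept set is frozen at $S$, epoch $t$ becomes a smooth map $\Phi_{t,S}$ of $\R^P$, which we call a branch. Thus $\theta_{t+1}=\Phi_{t,S_t}(\theta_t)$. An epoch has at most $N$ updates, each of size $O(\eta)$. Hence, uniformly on compact sets,
\begin{equation}\label{taylor}
\begin{aligned}
\Phi_{t,S}(\theta)&=\theta-\eta\nabla F_S(\theta)+O(\eta^2),\\
D\Phi_{t,S}(\theta)&=I-\eta\nabla^2F_S(\theta)+O(\eta^2),\\
F_{S_t}(\theta_t)&=F(\theta_t)+O(\eta).
\end{aligned}
\end{equation}
Put $J_t=D\Phi_{t,S_t}(\theta_t)$ and $\J_t=J_{t-1}\cdots J_0$. The matrix $\J_t$ is what automatic differentiation returns for $\partial\theta_t/\partial\theta_0$. It is the true derivative whenever no exact tie $f_i=y_i$ has occurred.

\subsection{Critical Points and the Lagrangian}

A point $z$ is \emph{critical} if
\begin{equation}\label{crit}
0\in\operatorname{conv}\{\nabla F_S(z): F_S(z)=F(z)\}.
\end{equation}
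Equivalently, there are multipliers $\mu_i\in[s_i^-,s_i^+]$, with $\mu_i=s_i^+$ if $f_i(z)>y_i$ and $\mu_i=s_i^-$ if $f_i(z)<y_i$, such that
\begin{equation}\label{kkt}
\sum_i\mu_i\nabla f_i(z)+\Lambda z=0 .
\end{equation}
Let $T(\theta)=\{i:f_i(\theta)=y_i\}$ be the set of ties at $\theta$.

\begin{definition}\label{regular}
\textbf{Regular Problem.}

A training problem is regular if the following hold.
\begin{enumerate}
\item[(R1)] For every $\theta$, the vectors $\nabla f_i(\theta)$, $i\in T(\theta)$, are linearly independent.
\item[(R2)] Every bounded set contains finitely many critical points.
\end{enumerate}
\end{definition}

\begin{lemma}\label{generic}
\textbf{Almost Every Problem is Regular.}

Fix the functions $f_i$ and the slopes. The problem is regular for almost every $(y,\lambda)\in\R^N\times(0,\infty)^P$.
\end{lemma}

\begin{proof}
For (R1), apply Sard's theorem (theorem \ref{sard}) to the map $(f_i)_{i\in T}$ for each $T\subseteq\{1,\dots,N\}$.

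For (R2), fix $T$, and fix $\mu_i\in\{s_i^-,s_i^+\}$ for $i\notin T$. There are finitely many such choices. Let $X$ be the set of $(z,\mu_T)\in\R^P\times\R^T$ that satisfy \eqref{kkt} and $f_i(z)=y_i$ for $i\in T$.

Consider the points of $X$ at which $z$ has a given support $U\subseteq\{1,\dots,P\}$. They satisfy
$$
\lambda_e=-\frac1{z_e}\sum_i\mu_i\,\partial_ef_i(z)\quad(e\in U),\qquad y_i=f_i(z)\quad(i\in T).
$$
The right hand sides define a smooth map of $(z_U,\mu_T)\in(\R\setminus\{0\})^U\times\R^T$ into $\R^U\times\R^T$, which does not depend on $(y,\lambda)$. The two dimensions are equal, so the preimage of a regular value is countable. By Sard's theorem, $X$ is countable for almost every $(y,\lambda)$.

The set $X$ is also closed and real analytic, hence locally connected (theorem \ref{tame}). It is therefore discrete, and finite in every compact set. Since the multipliers of critical points are bounded, (R2) follows.
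\end{proof}

By (R1), the multipliers of a critical point are unique. This allows the next definition.

\begin{definition}\label{hessian}
\textbf{Rates of a Critical Point.}

At a critical point $z$ of a regular problem, the Hessian of the Lagrangian is
$$
M(z)=\sum_i\mu_i\nabla^2f_i(z)+\Lambda .
$$
The rates of $z$ are the eigenvalues $\kappa_1(z)\ge\dots\ge\kappa_P(z)$ of $-M(z)$. We write $h(z)$ for the sum of the positive rates.
\end{definition}

A local minimum may have positive rates. The kinks can hold $F$ up in directions where $M(z)$ is negative.

\subsection{Depth as a Scaling Symmetry}

\begin{definition}\label{deep}
\textbf{Deep Network.}

The network $(f_i)$ is deep if there is a matrix $A=\operatorname{diag}(a_1,\dots,a_P)$, with $0\le a_e\le\frac12$ and $A\ne\frac12I$, such that
$$
f_i(e^{uA}\theta)=e^uf_i(\theta)\qquad\text{for all } i,\ u\in\R,\ \theta\in\R^P.
$$
We fix such an $A$. The coordinates with $a_e<\frac12$ form the backbone.
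\end{definition}

Let $g_\omega(x)$ be any feature map that is analytic in its weights $\omega$. It may contain convolutions, residual connections, softmax attention, GELU or $\tanh$ units, and layer normalisation with the usual positive constant under the square root. The networks
$$
W_2W_1\,g_\omega(x)\qquad\text{and}\qquad W\bigl(\gamma\odot g_\omega(x)+b\bigr)
$$
are deep with backbone $\omega$: take $a_e=0$ on $\omega$ and $a_e=\frac12$ elsewhere. Here $\odot$ is the coordinatewise product. The second form is that of a transformer whose last normalisation layer has gain $\gamma$ and bias $b$, followed by an untied linear readout $W$.

A network that is homogeneous of degree $L\ge3$ in its weights is also deep. One takes $A=I/L$, and every weight belongs to the backbone.

\section{Depth, Chaos and Training Iterations}\label{results}

Throughout this section the initialisation lies in a ball $B(0,R)$, with $R$ fixed but arbitrary. The Kolmogorov complexity $K$ (definition \ref{kolm}) is taken relative to any oracle that is fixed before $\theta_0$ is drawn. The oracle may contain the problem, the learning rate and the schedule.

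\begin{definition}\label{chaotic}
\textbf{Chaotic Run.}

Let $\kappa,c>0$. A run is $(\kappa,c)$-chaotic if it has all of the following properties.
\begin{enumerate}
\item[(C1)] Positive Lyapunov exponent: $\liminf_t\,(\eta t)^{-1}\log\|\J_t\|\ge\kappa$.
\item[(C2)] Positive complexity rate: $\liminf_t\,(\eta t)^{-1}K(S_0,\dots,S_{t-1})\ge\kappa$.
\item[(C3)] No limit and no limit cycle: $\limsup_t|\theta_{t+p}-\theta_t|\ge c\eta$ for every $p\ge1$.
\item[(C4)] Sensitive dependence: for almost every $\theta_0'\in B(0,R)$, the run from $\theta_0'$ with the same schedule satisfies $\limsup_t|\theta'_t-\theta_t|\ge c\eta$.
\end{enumerate}
\end{definition}

\subsection{Settling of the Training Iteration}

Put $n=\lceil1/\eta\rceil$. A \emph{window} is a stretch $\theta_t,\dots,\theta_{t+n}$ of a run. The next lemma is a variant of the stability theorem of Josz and Lai \cite{jl}. We prove it in the form that we need.

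\begin{lemma}\label{settle}
\textbf{Runs Settle near Critical Points.}

Suppose that $F$ takes finitely many values on the critical points in any bounded set. There is a closed ball $\Omega$ such that, for every $r>0$ and all sufficiently small $\eta$, every run from $B(0,R)$ has the following properties.
\begin{enumerate}
\item It stays in $\Omega$.
\item For all large $k$, the window starting at $kn$ lies in $B(z_k,r)$ for some critical point $z_k\in\Omega$.
\item For every $t$, $\ \liminf_{u\to\infty}F(\theta_u)\le F(\theta_t)+r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\Gamma>\max_{B(0,R)}F$ which is not a critical value, and a ball $\Omega\supseteq\{F\le\Gamma+1\}$.

\emph{Claim.} For each $\rho>0$ there is $\delta(\rho)>0$ with the following property for all small $\eta$. A window with $F(\theta_t)\le\Gamma$ stays in $\{F\le\Gamma+1\}$. Moreover, either $F(\theta_{t+n})\le F(\theta_t)-\delta(\rho)$, or the window lies in $B(z,\rho)$ for a critical point $z$ with $F(z)\le\Gamma$.

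Suppose not. Then there are $\eta_k\to0$ and windows that violate the claim with $\delta=1/k$. Interpolate each window linearly, giving time $\eta_k$ to an epoch. Stop at the first iterate outside $\{F\le\Gamma+1\}$, if there is one. These curves are uniformly Lipschitz, so a subsequence converges uniformly to a curve $x:[0,\tau]\to\R^P$ with $\tau\le1$. We may also assume that the indicator of the times at which the accept set is $S$ converges weak-$*$ to a function $p_S\ge0$. Then $\sum_Sp_S=1$, and \eqref{taylor} gives, almost everywhere,
$$
x'=-\sum_Sp_S\nabla F_S(x),\qquad p_S\,|F_S(x)-F(x)|=0 .
$$
Two Lipschitz functions have the same derivative at almost every point where they are equal. Therefore, almost everywhere,
$$
(F\circ x)'=\sum_Sp_S\,(F_S\circ x)'=-|x'|^2 .
$$
In particular $F(x(\tau))\le\Gamma$, so for large $k$ no stopping took place. For such $k$, the decrease of $F$ along the $k$th window is less than $1/k$. Hence $x$ is a constant $z$, and the equation for $x'$ shows that $z$ satisfies \eqref{crit}. The windows then lie in $B(z,\rho)$ for large $k$. This contradiction proves the claim.

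Choose $0<\delta\le\min\{r,\delta(r)\}$ so that the bands $[v-\delta/3,v+\delta/3]$ around the critical values $v<\Gamma$ are disjoint and lie below $\Gamma$. Choose $\rho$ so that $|F-F(z)|\le\delta/3$ on $B(z,\rho)$ whenever $F(z)\le\Gamma$. Let $F(\theta_t)\le\Gamma$ and put $u_k=F(\theta_{t+kn})$. By the claim for $\rho$, as long as $u_k\le\Gamma$, either
$$
u_{k+1}\le u_k-\delta(\rho)\qquad\text{or}\qquad u_k,u_{k+1}\text{ lie in the same band.}
$$
So the sequence can rise only inside a band. It follows that $u_k\le\min\{\Gamma,u_0+\delta\}$ for all $k$. Taking $t=0$ gives (1). The same bound gives (3) when $F(\theta_t)\le\Gamma$, and for other $t$ it follows from the case $t=0$.

A band that has been left is never entered again. Since $F\ge0$, the second alternative occurs infinitely often. So $u_k$ eventually stays in one band, and then $|u_{k+1}-u_k|<\delta(r)$. With $t=0$, the claim for $r$ gives (2).
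\end{proof}

For a regular problem, $\Omega$ contains finitely many critical points. We always take $r$ smaller than a quarter of their least mutual distance. Consecutive windows share an endpoint, so $z_k$ is eventually a constant $z$. We call it the \emph{terminal point} of the run. It does not depend on the choice of $r$, and $\theta_t\in B(z,r)$ for all large $t$.

\subsection{The Lyapunov Spectrum}

We have no control over the order in which the branches occur. However, a run can stay near $z$ only by using the slopes with the averages $\mu_i$. This is enough to determine the derivative over a window.

\begin{lemma}\label{window}
\textbf{The Derivative over a Window.}

Let $z$ be a critical point of a regular problem. There is a constant $C$ such that the following holds for all small $r$ and all $\eta\le r$. If a window $\theta_t,\dots,\theta_{t+n}$ lies in $B(z,r)$, and $\Psi$ is the composition of its $n$ branches, then
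$$
\|D\Psi(\theta)-e^{-M(z)}\|\le Cr\qquad\text{for every }\theta\in B(z,r).
$$
\end{lemma}

\begin{proof}
Write $M=M(z)$ and $d_i(u)=s_i(S_u)-\mu_i$. All updates in the window take place within $O(r)$ of $z$. So $d_i(u)=0$ for $i\notin T(z)$ when $r$ is small. By \eqref{taylor} and \eqref{kkt},
\begin{equation}\label{step}
\theta_{u+1}-\theta_u=-\eta\sum_{i\in T(z)}d_i(u)\nabla f_i(z)+O(\eta r).
\end{equation}
Sum this over $t\le u<t+k$, where $k\le n$. The left side has norm at most $2r$, and the gradients on the right are independent by (R1). Hence
\begin{equation}\label{balance}
\eta\sum_{u=t}^{t+k-1}d_i(u)=O(r)\qquad\text{for all } i \text{ and all } k\le n .
\end{equation}

Now apply the same branches to any $\theta\in B(z,r)$. Each is $(1+O(\eta))$-Lipschitz on $B(z,1)$. By induction the images of $\theta$ stay within $O(r)$ of the window, and so of $z$. The derivatives $\widetilde J_u$ of the branches at these images satisfy
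$$
\widetilde J_u-I+\eta M=-\eta\sum_id_i(u)\nabla^2f_i(z)+O(\eta r).
$$
By \eqref{balance}, all partial sums of the left side are $O(r)$. Lemma \ref{average} with $V=I$ gives
$$
D\Psi(\theta)=(I-\eta M)^n+O(r)=e^{-M}+O(r).
$$
\end{proof}

\begin{theorem}\label{spectrum}
\textbf{The Lyapunov Exponents are the Rates of the Terminal Point.}

Let the problem be regular and let $\eps>0$. For all sufficiently small $\eta$, every run from $B(0,R)$ satisfies
$$
\limsup_{t\to\infty}\Bigl|\frac{\log\sigma_j(\J_t)}{\eta t}-\kappa_j(z)\Bigr|\le\eps\qquad(j=1,\dots,P).
$$
Here $z$ is its terminal point, and $\sigma_1\ge\dots\ge\sigma_P$ are the singular values.
\end{theorem}

\begin{proof}
Take $\delta$ from lemma \ref{cone}, with tolerance $\eps/2$, for the finitely many matrices $M(z)$ with $z\in\Omega$. Choose $r$ so that $Cr\le\delta$ in lemma \ref{window}, and then take $\eta\le r$ small enough for lemma \ref{settle}.

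Suppose the run stays in $B(z,r)$ from epoch $k_0n$ on, and put $m=\lfloor t/n\rfloor-k_0$. Then
$$
\J_t=H_t\,Q_m\cdots Q_1\,\J_{k_0n},\qquad\|Q_k-e^{-M(z)}\|\le\delta ,
$$
where $H_t$ comes from the last incomplete window. Every $J_u$ is $I+O(\eta)$. So $\J_{k_0n}$ is invertible, and $H_t$ and $H_t^{-1}$ are bounded. Lemma \ref{cone} gives
$$
|\log\sigma_j(\J_t)-m\kappa_j(z)|\le m\eps/2+O(1)\qquad\text{as }t\to\infty .
$$
Finally $m/(\eta t)\to1/(n\eta)$, and $1\le n\eta\le1+\eta$.
\end{proof}

\subsection{Almost Sure Non-Computability of the Accept Sets}

The iteration is discontinuous, so growth of its derivative does not by itself describe how actual runs separate. For that we bound the volume of the set of runs with given accept sets.

\begin{theorem}\label{entropy}
\textbf{A Positive Rate Implies Almost Sure Chaos.}

Let the problem be regular. There is $c>0$ such that, for every $\eps\in(0,1)$ and all sufficiently small $\eta$, the following holds for every schedule. For almost every $\theta_0\in B(0,R)$ whose terminal point $z$ has $h(z)>0$, the run satisfies (C3), (C4) and
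\begin{equation}\label{rate}
\liminf_{t\to\infty}\frac{K(S_0,\dots,S_{t-1})}{\eta t}\ge(1-\eps)\,h(z).
\end{equation}
\end{theorem}

\begin{proof}
It suffices to treat each of the finitely many critical points $z\in\Omega$ with $h=h(z)>0$. Put $\eps'=\eps h/4$. Choose $\delta$, $r$ and $\eta$ as in the last proof, with tolerance $\eps'$. Let $E$ be the span of the eigenvectors of $M(z)$ with positive rate. Let $q=\dim E$, and let $\pi$ be the orthogonal projection onto $E$.

\emph{The volume bound.} Fix $k_0$. Let $Y$ be the Borel set of points $\theta$ such that the iteration started from $\theta$ at epoch $k_0n$ stays in $B(z,r)$ forever. For a word $w$ of $mn$ accept sets, let $Y_w\subseteq Y$ consist of the points whose first $mn$ accept sets spell $w$. We claim that
\begin{equation}\label{volume}
\operatorname{vol}(Y_w)\le(2r)^Pe^{-m(h-\eps')} .
\end{equation}

Assume that $Y_w$ is not empty. Let $\Psi_1,\dots,\Psi_m$ be the window maps determined by $w$, and let $\Psi$ be their composition. Lemma \ref{window} applies to each $\Psi_k$. If $\theta,\theta'\in Y_w$, both runs lie in the convex set $B(z,r)$ at the start of each window. Therefore
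$$
\Psi(\theta)-\Psi(\theta')=Q_m\cdots Q_1(\theta-\theta'),
$$
where $Q_k$ is the average of $D\Psi_k$ over a segment in $B(z,r)$. In particular $\|Q_k-e^{-M(z)}\|\le\delta$.

By lemma \ref{cone}(b), the map $\pi Q_m\cdots Q_1$ is injective on $E$. So $\pi\Psi$ is injective on each slice $Y_w\cap(\theta+E)$. The same lemma, applied to the derivatives, shows that the Jacobian of $\pi\Psi$ along $E$ is at least $e^{m(h-\eps')}$ at every point of the slice. The image of the slice lies in a ball of radius $r$ in $E$. By change of variables, the slice has $q$-dimensional volume at most $(2r)^qe^{-m(h-\eps')}$. Fubini's theorem gives \eqref{volume}.

\emph{Null sets pull back to null sets.} On the ball $\Omega$ every branch has $\|D\Phi-I\|\le\frac12$, so $|\Phi(\theta)-\Phi(\theta')|\ge\frac12|\theta-\theta'|$ there. Among runs with given $S_0,\dots,S_{k_0n-1}$, the point $\theta_0$ is therefore a Lipschitz function of $\theta_{k_0n}$. There are finitely many such prefixes. So the initialisations for which $\theta_{k_0n}$ lies in a given null set form a null set.

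\emph{Proof of \eqref{rate}.} At most $2e^{m(h-2\eps')}$ words have complexity at most $m(h-2\eps')$. By \eqref{volume}, the sets $Y_w$ of such words of length $mn$ have total volume $O(e^{-m\eps'})$. By the Borel--Cantelli lemma, almost every point of $Y$ produces words of complexity greater than $m(h-2\eps')$ for all large $m$. Pull back the exceptional set, and take the union over $k_0$.

For $m=\lfloor t/n\rfloor-k_0$, the word in question can be computed from $S_0,\dots,S_{t-1}$. So, for almost every run with terminal point $z$, the left side of \eqref{rate} is at least $(h-2\eps')/(n\eta)$. This exceeds $(1-\eps)h$ for small $\eta$.

\emph{Proof of (C3) and (C4).} By (R1) there is $c>0$, depending only on the problem and $\Omega$, such that
$$
\Bigl|\sum_{i\in T(z)}\bigl(s_i(S)-s_i(S')\bigr)\nabla f_i(z)\Bigr|\ge3c
$$
whenever $S\cap T(z)\ne S'\cap T(z)$. Take two epochs that start in $B(z,r)$ and have different accept sets. These sets agree outside $T(z)$. So by \eqref{step}, for small $r$, the two increments differ by at least $2c\eta$. Either the two starting points or the two end points are then at least $c\eta$ apart.

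If (C3) fails for some $p$, it follows that $S_{t+p}=S_t$ for all large $t$. Then $K(S_0,\dots,S_{t-1})=O(\log t)$, contrary to \eqref{rate}.

For (C4), fix a run with terminal point $z$, and suppose that $\limsup|\theta_t'-\theta_t|<c\eta$. For small $\eta$ the second run has the same terminal point, and so $S'_t=S_t$ for all large $t$. Hence, for some $k_0$, the point $\theta'_{k_0n}$ lies in $Y_w$ for every word $w=(S_{k_0n},\dots,S_{(k_0+m)n-1})$, $m\ge1$. The intersection of these sets is null by \eqref{volume}. Pulling back, and taking the union over $k_0$, shows that such $\theta_0'$ form a null set.
\end{proof}

\subsection{Depth Forces Chaos}

It remains to find a positive rate. We differentiate the scaling symmetry twice, a standard way to obtain identities for the Hessian \cite{kunin}.

\begin{theorem}\label{depth}
\textbf{Deep Networks have a Positive Rate.}

Let $z$ be a critical point of a regular problem with a deep network (definition \ref{deep}). If the backbone of $z$ is not zero, then $\kappa_1(z)>0$. If the network is homogeneous of degree $L\ge3$ and $z\ne0$, then $\kappa_1(z)\ge(L-2)\min_e\lambda_e$.
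\end{theorem}

\begin{proof}
Put $G=\sum_i\mu_if_i$, with the multipliers of $z$ held fixed. Differentiating $G(e^{uA}\theta)=e^uG(\theta)$ at $u=0$ gives $\ip{\nabla G(\theta)}{A\theta}=G(\theta)$. Differentiating this in $\theta$ gives
$$
\nabla^2G(\theta)\,A\theta=(I-A)\nabla G(\theta).
$$
By \eqref{kkt} we have $\nabla G(z)=-\Lambda z$. Since $M=\nabla^2G(z)+\Lambda$,
\begin{equation}\label{euler}
MAz=-(I-2A)\Lambda z,\qquad \ip{Az}{MAz}=-\sum_ea_e(1-2a_e)\lambda_ez_e^2\le0 .
\end{equation}
Suppose $M$ were positive semidefinite. The second relation would force $MAz=0$. The first would then give $(I-2A)z=0$, which says that the backbone of $z$ is zero. So $M$ has a negative eigenvalue.

For $A=I/L$, \eqref{euler} reads $\ip z{Mz}=-(L-2)\ip z{\Lambda z}$. This gives the last assertion.
\end{proof}

We can now prove the main result. Let $F_*$ be the minimum of $F$ over weights with zero backbone.

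\begin{theorem}\label{main}
\textbf{Training a Deep Network is Almost Surely Chaotic.}

Fix a deep network and the slopes of the loss. For almost every $(y,\lambda)$, and more precisely whenever the problem is regular, the following is true. For every $R$ there are $\kappa,c>0$, and for every $\eps>0$ there is $\eta_0>0$, such that for all $\eta<\eta_0$, every schedule and almost every $\theta_0\in B(0,R)$, at least one of the following holds.
\begin{enumerate}
\item The run collapses: the backbone of $\theta_t$ has norm at most $\eps$ for all large $t$, and $F(\theta_t)\ge F_*-\eps$ for every $t$.
\item The run is $(\kappa,c)$-chaotic (definition \ref{chaotic}).
\end{enumerate}
\end{theorem}

\begin{proof}
Almost every problem is regular (lemma \ref{generic}). Let $2\kappa$ be the least value of $\kappa_1$ on the finitely many critical points in $\Omega$ with nonzero backbone, or any positive number if there are none. Then $\kappa>0$ by theorem \ref{depth}. Let $z$ be the terminal point of the run.

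Suppose the backbone of $z$ is not zero. Theorem \ref{spectrum} with tolerance $\kappa$ gives (C1). Since $h(z)\ge\kappa_1(z)\ge2\kappa$, theorem \ref{entropy} with tolerance $\frac12$ gives (C2), (C3) and (C4) for almost every such run.

Suppose the backbone of $z$ is zero. Use lemma \ref{settle} with $r\le\eps/2$ so small that $F\ge F(z)-\eps/2$ on $B(z,r)$. The backbone of $\theta_t$ eventually has norm at most $r$. Part (3) of that lemma gives $F(\theta_t)\ge F(z)-\eps\ge F_*-\eps$ for every $t$.
\end{proof}

If the input enters through a trainable linear layer of the backbone, a network with zero backbone ignores its input. Then $F_*$ is at least the loss of the best constant predictor. So almost every run whose objective ever beats that predictor by more than $\eps$ is chaotic.

The number of expanding directions grows with the number of units in use.

\begin{theorem}\label{width}
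\textbf{One Positive Rate for Each Live Unit.}

Consider a regular problem for the network
$$
x\mapsto\sum_jw_j\gamma_j\,\phi\bigl(\ip{v_j}{g_\omega(x)}\bigr),
$$
where $\phi$ and $g$ are analytic and $w_j,\gamma_j,v_j,\omega$ are trained. A critical point at which exactly $m$ of the vectors $v_j$ are nonzero has at least $m$ positive rates.
\end{theorem}

\begin{proof}
Write $G=\sum_i\mu_if_i=\sum_jG_j$, where $G_j$ is the contribution of unit $j$. Let $2A_j$ be the projection onto the coordinates $(w_j,\gamma_j)$. Then $\ip{\nabla G}{A_j\theta}=G_j$ and $A_j\nabla G=A_j\nabla G_j$. Differentiating the first identity and using $\Lambda z=-\nabla G(z)$, we get
$$
MA_jz=(I-2A_j)\nabla G_j(z).
$$
This vector vanishes in all the coordinates $(w_k,\gamma_k)$, and in the coordinates $v_k$ for $k\ne j$. In the coordinates $v_j$ it agrees with $-\Lambda z$.

Let $\mathcal W$ be the span of the vectors $A_jz$ with $v_j\ne0$. It follows that $\dim\mathcal W=m$, that $M$ is injective on $\mathcal W$, and that $\ip\xi{M\xi}=0$ for $\xi\in\mathcal W$. If such a $\xi$ lies in the span of the eigenvectors of $M$ with nonnegative eigenvalues, then $M\xi=0$, and so $\xi=0$. That span therefore has codimension at least $m$.
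\end{proof}

\subsection{Expansion in ReLU Networks}

Now let the $f_i$ be the outputs of a feedforward ReLU network with $L\ge3$ layers and no biases, trained by backpropagation. Take $\Lambda=\lambda I$. The data and the targets are arbitrary.

In this subsection $S$ also records whether each unit is on or off for each example, at the moment the example is used. Freezing $S$ makes each $f_i$ a homogeneous polynomial of degree $L$. Define $F_S$, $\Phi_{t,S}$ and $J_t$ with these polynomials. Then \eqref{taylor} still holds, and we define critical points by \eqref{crit}.

\begin{theorem}\label{relu}
\textbf{ReLU Networks Expand at Rate $(L-2)\lambda$.}

Let $\tau,\eps>0$ and put $m=\lfloor\tau/\eta\rfloor$. For all sufficiently small $\eta$, every run from $B(0,R)$ satisfies, for all large $t$,
$$
\bigl|J_{t+m-1}\cdots J_t\,\theta_t-e^{(L-2)\lambda\tau}\theta_t\bigr|\le\eps .
$$
\end{theorem}

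\begin{proof}
We first check that $F$ has finitely many critical values, by the argument of \cite{bp}. The critical set is semialgebraic. Let $x$ be a $C^1$ arc in it. At almost every time, $(F\circ x)'=\ip{\nabla F_S(x)}{x'}$ for all $S$ with $F_S(x)=F(x)$. By \eqref{crit} this derivative is zero. So $F$ is constant on each of the finitely many components of the critical set (theorem \ref{tame}).

Apart from this finiteness, the proof of lemma \ref{settle} used only \eqref{taylor}, \eqref{crit}, and the fact that $F$ is nonnegative and locally Lipschitz with compact sublevel sets. So the lemma applies here.

Take $r$ small and then $\eta\le r$ small, and let constants depend on $\tau$. For large $t$, the points $\theta_t,\dots,\theta_{t+m}$ are covered by at most $\tau+2$ consecutive windows of diameter at most $2r$. So they lie within $O(r)$ of $x=\theta_t$. Summing \eqref{taylor} gives
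$$
\eta\sum_{u=t}^{t+k-1}\nabla F_{S_u}(x)=O(r)\qquad(k\le m).
$$
Euler's identity for homogeneous polynomials gives, for every $S$,
$$
\nabla^2F_S(x)\,x=(L-1)\nabla F_S(x)-(L-2)\lambda x .
$$
So the partial sums of $(J_u-I)x-\eta(L-2)\lambda x$ are $O(r)$. Apply lemma \ref{average} with $V=x$ and the $1\times1$ matrix $M=-(L-2)\lambda$. It gives
$$
J_{t+m-1}\cdots J_t\,x=\bigl(1+\eta(L-2)\lambda\bigr)^mx+O(r)=e^{(L-2)\lambda\tau}x+O(r),
$$
and the error is at most $\eps$ for small $r$.
\end{proof}

\section{Chaos And Deep Learning - A Summary}\label{summary}

We return to the phenomena of section \ref{intro}.

\begin{enumerate}
\item The accept sets do not converge. In a chaotic run, (C2) shows that the sequence $(S_t)$ is not eventually periodic. So some training example is accepted infinitely often and rejected infinitely often. This is the behaviour described in \cite{mg}.

\item The accept sets are uncomputable, even with complete knowledge of the data, the learning rate and the schedule. By \eqref{rate} they keep revealing new digits of the initialisation, at a rate of at least about $\eta h(z)$ nats per epoch. By (C1), derivatives taken through the training run grow exponentially, although the loss has nearly stopped changing. Growth of this kind is a known obstacle to differentiating through iterations \cite{metz}.

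\item Both the kink and the depth matter. With an analytic loss, full batch gradient descent converges \cite{ama}. For depth, take one example with $f=\theta_1\cdots\theta_L$, $y=1$, the absolute loss and $\Lambda=\lambda I$, with $\lambda$ small. This problem is regular, and $z=(1,\dots,1)$ is a global minimiser. There
$$
\mu=-\lambda,\qquad M(z)=\lambda(2I-zz^{\top}),\qquad\kappa_1(z)=(L-2)\lambda .
$$
The top rate is negative at depth one, zero at depth two, and positive from depth three on. For $L\ge3$ the runs that start near the origin converge to it. So the first alternative of theorem \ref{main} cannot be removed.

\item Several things are not proved here. The amplitude of the chaotic motion is at least of order $\eta$, but it tends to zero with $\eta$. We make no claim about large changes in the predictions, or about the adversarial examples and fractal accept sets also discussed in \cite{mg}. The threshold $\eta_0$ is not explicit. Exactly equal margins or decay coefficients are covered by theorem \ref{main} only if the problem is regular, although almost every perturbation of them is covered. For ReLU networks we obtain expansion over each fixed horizon only. Their multipliers need not be unique, and we do not know whether theorem \ref{main} holds for them.
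\end{enumerate}

Within these limits, the proposal of Mondal and Ghosh holds for deep networks. On a piecewise linear loss, almost every run that learns features is chaotic, however small the learning rate.

\appendix
\section{Definitions and Results Used}\label{app}

\begin{definition}\label{kolm}
\textbf{Kolmogorov Complexity.}

Fix a universal Turing machine and an oracle. The complexity $K(w)$ of a finite word $w$ is $\log2$ times the length of the shortest binary program that prints $w$.
\end{definition}

We use three elementary facts \cite{lv}. At most $2e^a$ words have $K(w)\le a$. Applying a computable map raises $K$ by at most a constant. The prefixes of length $t$ of a sequence computable from the oracle have complexity $O(\log t)$.

\begin{theorem}\label{sard}
\textbf{Sard's Theorem.}

Let $\psi$ be a $C^\infty$ map from an open subset of $\R^a$ to $\R^b$. Almost every $v\in\R^b$ is a regular value, that is, $D\psi$ is onto at every point of $\psi^{-1}(v)$.
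\end{theorem}

\begin{theorem}\label{tame}
\textbf{Analytic and Semialgebraic Sets.}

The common zero set of finitely many real analytic functions on $\R^a$ is locally connected \cite{loj}. A semialgebraic set has finitely many connected components. Any two points of a component are joined in it by a continuous path that is $C^1$ outside finitely many points \cite{bcr}.
\end{theorem}

The last two lemmas are forms of standard averaging and cone arguments.

\begin{lemma}\label{average}
\textbf{Averaging of Matrix Products.}

Let $J_0,\dots,J_{m-1}$ be $P\times P$ matrices, $V$ a $P\times d$ matrix and $M$ a $d\times d$ matrix. Suppose that $\|J_j-I\|\le C\eta$, $\|M\|\le C$, $m\eta\le C$, and
$$
\Bigl\|\sum_{j<k}\bigl((J_j-I)V+\eta VM\bigr)\Bigr\|\le\rho\qquad\text{for all }k\le m .
$$
Then $\|J_{m-1}\cdots J_0V-V(I-\eta M)^m\|\le C'\rho$, where $C'$ depends only on $C$.
\end{lemma}

\begin{proof}
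Put $X_k=(I-\eta M)^k$ and $Y_k=J_{k-1}\cdots J_0V-VX_k$. Then
$$
Y_k=\sum_{j<k}(J_j-I)Y_j+\sum_{j<k}\bigl((J_j-I)V+\eta VM\bigr)X_j .
$$
Both $\|X_j\|$ and $\sum_{j<m}\|X_{j+1}-X_j\|$ are bounded in terms of $C$. Summation by parts shows that the second sum is $O(\rho)$. So $\|Y_k\|\le O(\rho)+C\eta\sum_{j<k}\|Y_j\|$, and the discrete Gronwall inequality finishes the proof.
\end{proof}

\begin{lemma}\label{cone}
\textbf{Products of Nearly Constant Matrices.}

Let $M$ be symmetric, let $\kappa_1\ge\dots\ge\kappa_P$ be the eigenvalues of $-M$, and let $\eps>0$. There is $\delta>0$ such that every product $\Pi=Q_m\cdots Q_1$ with $\|Q_k-e^{-M}\|\le\delta$ satisfies the following.
\begin{enumerate}
\item[(a)] $|\log\sigma_j(\Pi)-m\kappa_j|\le m\eps$ for all $j$.
\item[(b)] Suppose $\kappa_1>0$. Let $h$ be the sum of the positive $\kappa_j$, let $E$ be the span of their eigenvectors, and let $\pi$ be the orthogonal projection onto $E$. Then $|\det(\pi\Pi|_E)|\ge e^{m(h-\eps)}$.
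\end{enumerate}
\end{lemma}

\begin{proof}
Take $q$ with $\kappa_q>\kappa_{q+1}$, where $\kappa_{P+1}=-\infty$. Let $E_q$ be the span of the first $q$ eigenvectors. Write $v=v^++v^-$ with $v^+\in E_q$ and $v^-\perp E_q$. If $|v^-|\le|v^+|$, then
$$
|(Q_kv)^+-e^{-M}v^+|\le2\delta|v^+|,\qquad|(Q_kv)^-|\le(e^{\kappa_{q+1}}+2\delta)|v^+| .
$$
For small $\delta$, each $Q_k$ therefore preserves the cone $|v^-|\le|v^+|$, and on this cone it multiplies $|v^+|$ by at least $e^{\kappa_q}-2\delta$. The cone contains $E_q$, so
$$
\sigma_q(\Pi)\ge(e^{\kappa_q}-2\delta)^m .
$$

For $v\in E_q$ put $v_k=Q_k\cdots Q_1v$. The map $v\mapsto v_k^+$ is invertible on $E_q$. So $v_{k-1}^+\mapsto v_k^+$ is a well defined linear map of $E_q$, and it is within $2\delta$ of $e^{-M}|_{E_q}$. Taking $E_q=E$ and multiplying the determinants gives (b).

For any $j$, let $q$ be the last index with $\kappa_q=\kappa_j$. For small $\delta$ we get $\log\sigma_j(\Pi)\ge\log\sigma_q(\Pi)\ge m(\kappa_j-\eps/P)$. Also
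$$
\sum_j\log\sigma_j(\Pi)=\log|\det\Pi|\le m\Bigl(\sum_j\kappa_j+\eps/P\Bigr).
$$
Subtracting the lower bounds for the other $P-1$ indices gives the upper bound in (a).
\end{proof}

\end{document}
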